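\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Pa}{\textnormal{Pa}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Identifying Feedback Loops and Error Terms\\with the Heteroscedastic Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biological systems regulate themselves through feedback, so tracing a disease to its root causes requires models with directed cycles. Identifiability results for the \textit{heteroscedastic noise model} (HNM), $Y=m(X)+E\sigma(X)$, have so far assumed acyclicity. We remove this assumption. For two variables, we show that all smooth HNMs with the same distribution, cyclic or not, have the same graph and error terms under two explicit conditions: the curve $(m,\sigma)$ has no straight piece, and the score of $E$ solves no linear differential equation of order at most three with polynomial coefficients. Logistic, skew-normal and Gaussian mixture errors qualify. For any number of variables and any directed graph, we show that generic mechanisms are identifiable under every analytic error density, including the Gaussian. The competing model may be any acyclic HNM, any HNM on the same graph, or any HNM that is generic on its own cycles.
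\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{oot} causes of disease are the outside disturbances that first push a patient away from health. Strobl and Lasko \cite{Strobl22} locate them in the error terms of a structural equation model. This approach is meaningful only if the observed distribution determines those error terms.

Consider glucose $X$ and insulin $Y$. Glucose stimulates insulin release, and insulin lowers glucose, so $X\rightleftarrows Y$. A disturbance to either variable moves both. An investigator who compares only $X\to Y$ with $X\leftarrow Y$ has excluded the correct answer in advance. Even when $X\to Y$ fits perfectly, a feedback model might fit just as well and attribute the disturbance to the other variable.

The main theorem of \cite{Strobl22} concerns the heteroscedastic noise model (HNM) $Y=m(X)+E\sigma(X)$. It states that, if a backward HNM also exists, then $\log p_Y$ solves a certain linear differential equation. Two limitations remain. The only alternative considered is the reversed edge. Moreover, the equation contains the unknown backward model, so it does not say which $m$, $\sigma$ and $E$ are safe.

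\begin{tcolorbox}[breakable,enhanced,frame hidden]
We address both limitations:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We allow feedback in the true model and in its competitors (Section \ref{sec_def}).
\item For two variables, we derive a linear differential equation with \textit{polynomial} coefficients for the score of a single error term. This yields a checkable criterion for identifiability against all smooth HNMs (Theorem \ref{thm_two}).
\item We prove generic identifiability on every directed graph, with no genericity required of analytic error densities (Theorem \ref{thm_full}).
\item We conclude that patient-specific root causal scores remain well defined under feedback (Section \ref{sec_root}).
\end{enumerate}
\end{tcolorbox}

\section{Background}

\subsection{Definitions}

We study variables $\bm X=(X_1,\dots,X_p)$ and identify $X_i$ with the vertex $i$ of a directed graph $\G$. The graph has no self-loops, but it may contain cycles, including $i\rightleftarrows j$. We write $\Pa(i)$ for the parents of $i$. A \textit{root} has no parents and a \textit{sink} has no children. A \textit{strong component} is a maximal set of vertices that can all reach one another along directed paths. It is \textit{terminal} if no edge leaves it. Every non-empty graph has a terminal strong component.

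\textit{Smooth} means $C^\infty$, and intervals and open sets are non-empty. The \textit{score} of a positive density $f$ is $\varphi=f'/f$. Smooth functions on $\R^s$ are \textit{differentially independent} if no non-zero polynomial with integer coefficients, evaluated at the functions and finitely many of their partial derivatives, vanishes on an open set.

\subsection{Related Work}

Differential equations for non-identifiability go back to the additive noise model \cite{Hoyer08}, whose bivariate exceptions were analyzed in \cite{Zhang09}. Strobl and Lasko \cite{Strobl22} and Immer et al. \cite{Immer23} independently obtained such an equation for the HNM. Theorem 3 of \cite{Strobl22} extends it to directed acyclic graphs (DAGs) by the conditioning argument of \cite{Peters14}. Explicit conditions are known when the error distribution is prescribed in both directions \cite{Khemakhem21,Sun23}. Xi et al. \cite{Xi25} recast the equation in terms of velocity fields, and Xia et al. \cite{Xia26} add conditions for bounded variables. All of these results compare acyclic models.

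Observational identifiability with cycles is best understood for linear models, where non-Gaussian errors leave a finite equivalence class of graphs \cite{Lacerda08,Drton25}; see \cite{Ni26} for a recent review. The closest non-linear result is due to Mooij et al. \cite{Mooij11}. They prove generic identifiability of cyclic models with two variables and additive Gaussian errors. We know of no earlier identifiability theorem for HNMs with cycles.

Our proofs borrow several tools. The dimension count behind Theorem \ref{thm_two} is the classical argument for Bol's bound in web geometry \cite{Pereira15}, and Lemma \ref{lem_rat} is in the spirit of Ritt's work on addition and multiplication theorems \cite{Ritt27}. Theorem \ref{thm_full} linearizes an identity with K\"ahler differentials, following \cite{Johnson69,Ax71,Rosenlicht76}. The quotient in Lemma \ref{lem_delta} is an elementary form of microlocalization from the theory of $\mathcal D$-modules. Removing sinks one at a time is standard for DAGs \cite{Peters14}.

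\begin{tcolorbox}[breakable,enhanced,frame hidden]
Relative to this literature, our results:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item cover heteroscedastic errors on graphs with arbitrary overlapping cycles;
\item prescribe no parametric family for the errors of either model;
\item identify the error terms as well as the graph.
\end{enumerate}
\end{tcolorbox}

\section{The Heteroscedastic Noise Model with Feedback}

\subsection{Definition}\label{sec_def}

\begin{definition}[HNM with feedback]\label{def_HNM}
An HNM consists of equations
\[
X_i=m_i(\bm X_{\Pa(i)})+E_i\,\sigma_i(\bm X_{\Pa(i)}),\qquad i=1,\dots,p.
\]
The mechanisms $m_i$ and $\sigma_i>0$ are smooth. The errors $E_i$ are independent, with smooth positive densities $f_i$ on $\R$. The residual map $u:\R^p\to\R^p$, given by $u_i=(x_i-m_i)/\sigma_i$, is a diffeomorphism. The graph $\G$ contains $k\to i$ exactly when $(m_i,\sigma_i)$ depends on $x_k$.
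\end{definition}

The condition on $u$ says that each value of the errors produces one equilibrium, which varies smoothly with them. It is automatic for DAGs. The density of $\bm X$ is $\prod_i f_i(u_i)\,|\det Du|$.

A \textit{rival} is any HNM with the same density. We mark its components with tildes. A rival is \textit{equivalent} to the true model if $\wt u_i=A_iu_i+B_i$ for all $i$, with constants $A_i>0$ and $B_i$. Equivalent models have the same graph. They are identical under the normalization $\mathbb E E_i=0$, $\mathbb E|E_i|=1$ used in \cite{Strobl22}.

\subsection{Identifiability with Two Variables}

\begin{theorem}\label{thm_two}
Consider an HNM over $(X,Y)$ that contains the equation $Y=m(X)+E\sigma(X)$. The equation for $X$ is arbitrary and may involve $Y$. Let $\varphi$ be the score of $E$, and set $\kappa=m'\sigma''-m''\sigma'$. Assume that there is no interval on which
\begin{equation}\label{eq_DE}
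P_3\varphi'''+P_2\varphi''+P_1\varphi'+P_0\varphi=Q
\end{equation}
for polynomials $P_0,\dots,P_3,Q$ with some $P_j\neq0$. Then:
\begin{itemize}
\item if $\kappa\ne0$ at one point, every rival contains the edge $X\to Y$;
\item if $\kappa\neq0$ on a dense set, every rival is equivalent to the true model.
\end{itemize}
\end{theorem}
\noindent The Supplementary Materials contain the proofs omitted from the main text.

Beyond Definition \ref{def_HNM}, the theorem asks nothing of the rival, of the other error term or of the feedback mechanism. One good equation identifies the whole system. The hypotheses are also easy to verify.

\begin{corollary}\label{cor_named}
Suppose that $m$ and $\sigma$ are real analytic and that $1,m,\sigma$ are linearly independent. Suppose that the density of $E$ extends to a meromorphic function on $\mathbb C$ with infinitely many zeros or poles. Then every rival is equivalent to the true model.
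\end{corollary}
\begin{proof}
The function $\kappa$ is the Wronskian of $1,m,\sigma$, so its zeros are isolated. The score has infinitely many complex poles. Equation \eqref{eq_DE} would extend to $\mathbb C$ and confine these poles to the finitely many zeros of its leading coefficient.
\end{proof}

The logistic and hyperbolic secant densities have infinitely many poles. Skew-normal densities and finite Gaussian mixtures, other than the Gaussian itself, are entire of finite order and are not a polynomial times the exponential of a polynomial. They therefore have infinitely many zeros by Hadamard's factorization theorem. For instance, the loop
\[
X=\tfrac14\tanh Y+E_1,\qquad Y=\tfrac14\tanh X+\big(1+\tfrac14\operatorname{sech}X\big)E_2
\]
is an HNM by Proposition \ref{prop_generic} below. It is identifiable when $E_2$ is logistic, whatever the smooth positive density of $E_1$.

Neither hypothesis of Theorem \ref{thm_two} can be dropped, as two known types of reversible model show \cite{Arnold01,Zhang09,Khemakhem21}. The density proportional to $e^{x/2+y}(1+e^x+e^y)^{-2}$ has additive noise in both directions. Here $E$ is logistic, but $\kappa=0$. The criterion thus depends on heteroscedasticity and is false for additive noise. The density proportional to $\exp(xy-(x^2+y^2+x^2y^2)/2)$ also admits both directions. Here $\kappa\ne0$ on a dense set, but $E$ is Gaussian and satisfies \eqref{eq_DE}.

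\subsection{Identifiability of the Full Graph}

We now allow any number of variables, as well as errors that satisfy \eqref{eq_DE}. The conditioning argument used for DAGs is unavailable, because $\det Du$ couples the equations along every cycle. We instead place a genericity condition on the mechanisms.

\begin{definition}[Generic HNM]\label{def_generic}
An HNM is generic on a set of vertices $\mathcal A$ if:
\begin{enumerate}[label=(\roman*)]
\item for each $i\in\mathcal A$, the score of $E_i$ satisfies $\varphi_i\varphi_i''\neq2(\varphi_i')^2$ on a dense set;
\item for each $S\ne\emptyset$, the functions $m_i,\sigma_i$ with $i\in\mathcal A$ and $\Pa(i)=S$ are differentially independent.
\end{enumerate}
\end{definition}

Condition (i) only excludes densities that are exactly constant, exponential or a power law on some interval.

\begin{theorem}\label{thm_full}
Let $\G$ be any directed graph, and let the true HNM be generic on all vertices. A rival is equivalent to the true model in each of the following cases:
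\begin{enumerate}[label=(\alph*)]
\item its graph is acyclic;
\item its graph is a subgraph of $\G$;
\item it is generic on the vertices that lie on its own cycles.
\end{enumerate}
Moreover, for each $p$ there is a finite list of non-zero polynomials such that the statement remains true when differential independence is tested only against that list.
\end{theorem}

Case (a) shows that no acyclic HNM can imitate generic feedback. Case (b) shows that the graph and the density determine the error terms. This is automatic for DAGs but not for cyclic graphs. It covers \textit{all} rivals when $\G$ is complete, as in $X\rightleftarrows Y$. Case (c) shows that the class of generic HNMs over all directed graphs is identifiable. By the last sentence, one only has to avoid finitely many differential equations, which are fixed in advance.

Some condition on the rival is necessary. Two independent Gaussian variables of equal variance form a generic HNM without edges. They also follow the loop $X=Y+\wt E_1$, $Y=-X+\wt E_2$.

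The next result justifies the word \textit{generic} and provides such models on every graph.

\begin{proposition}\label{prop_generic}
Every positive real analytic density satisfies condition (i). The residual map is a diffeomorphism whenever, for all $i$,
\begin{equation}\label{eq_weak}
|m_i|\le1,\qquad 1\le\sigma_i\le2,\qquad \sum_k\sqrt{1+x_k^2}\,\big(|\partial_km_i|+|\partial_k\sigma_i|\big)\le\tfrac12 .
\end{equation}
Finally, take arbitrary smooth mechanisms. To each $m_i$ and $\sigma_i$ of a non-root, add an independent series $\sum_\alpha\epsilon_\alpha\zeta_\alpha z^\alpha e^{-|z|^2}$ in $z=x_{\Pa(i)}$. Here the $\zeta_\alpha$ are independent and uniform on $[-1,1]$, and the $\epsilon_\alpha>0$ are small enough for absolute convergence in every $C^k$ norm. Then condition (ii) holds almost surely.
\end{proposition}

If the starting mechanisms satisfy \eqref{eq_weak} with a uniform margin, then sufficiently small $\epsilon_\alpha$ preserve \eqref{eq_weak}. The theorems themselves do not assume \eqref{eq_weak}.

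\section{Patient-Specific Root Causes under Feedback}\label{sec_root}

Let $D$ be a binary diagnosis that does not affect $\bm X$, and assume that its log-odds $h(\bm E)$ given the errors is integrable. Strobl and Lasko \cite{Strobl22} score $X_i$ by a Shapley value. This is a fixed weighted average, over $\bm W\subseteq\bm E\setminus E_i$, of the differences $\mathbb E(h\mid E_i,\bm W)-\mathbb E(h\mid\bm W)$. The definition makes sense with cycles because $\bm E=u(\bm X)$.

\begin{corollary}
Fix the distribution of $(\bm X,D)$. Every rival covered by the second part of Theorem \ref{thm_two}, or by Theorem \ref{thm_full}, assigns the true Shapley values to almost every patient.
\end{corollary}
\begin{proof}
Each $\wt E_i$ is an invertible function of $E_i$. Corresponding sets of errors therefore generate the same $\sigma$-fields, and all of the conditional expectations agree.
\end{proof}

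\section{Conclusion}

The HNM does not need acyclicity to be identifiable. With two variables, one curved mechanism and one error term outside Equation \eqref{eq_DE} exclude every non-equivalent model. With more variables, generic mechanisms identify arbitrary directed graphs under all analytic error densities.

Several limits remain. We assume smooth functions, whereas \cite{Strobl22} needs only two derivatives. Our hypotheses exclude purely additive models and hidden confounding. Theorem \ref{thm_full} does not cover a rival that has both non-generic cycles and edges outside $\G$, and its finite list of polynomials is not explicit. Finally, regression on the parents does not recover the errors inside a cycle, so estimation will require new algorithms.

\begin{thebibliography}{99}
\bibitem{Strobl22} Strobl EV, Lasko TA. Identifying patient-specific root causes with the heteroscedastic noise model. arXiv:2205.13085; 2022.
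\bibitem{Hoyer08} Hoyer PO, Janzing D, Mooij JM, Peters J, Sch\"olkopf B. Nonlinear causal discovery with additive noise models. NIPS; 2008.
\bibitem{Zhang09} Zhang K, Hyv\"arinen A. On the identifiability of the post-nonlinear causal model. UAI; 2009.
\bibitem{Immer23} Immer A, Schultheiss C, Vogt JE, Sch\"olkopf B, B\"uhlmann P, Marx A. On the identifiability and estimation of causal location-scale noise models. ICML; 2023.
\bibitem{Peters14} Peters J, Mooij JM, Janzing D, Sch\"olkopf B. Causal discovery with continuous additive noise models. J Mach Learn Res. 2014;15:2009--2053.
\bibitem{Khemakhem21} Khemakhem I, Monti R, Leech R, Hyv\"arinen A. Causal autoregressive flows. AISTATS; 2021.
\bibitem{Sun23} Sun X, Schulte O. Cause-effect inference in location-scale noise models: maximum likelihood vs. independence testing. arXiv:2301.12930; 2023.
\bibitem{Xi25} Xi J, Dance H, Orbanz P, Bloem-Reddy B. Distinguishing cause from effect with causal velocity models. arXiv:2502.05122; 2025.
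\bibitem{Xia26} Xia X, Chen L, Hu Y, Li C. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515; 2026.
\bibitem{Lacerda08} Lacerda G, Spirtes P, Ramsey J, Hoyer PO. Discovering cyclic causal models by independent components analysis. UAI; 2008.
\bibitem{Drton25} Drton M, Garrote-L\'opez M, Nikov N, Robeva E, Wang YS. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767; 2025.
\bibitem{Ni26} Ni Y. Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543; 2026.
\bibitem{Mooij11} Mooij JM, Janzing D, Heskes T, Sch\"olkopf B. On causal discovery with cyclic additive noise models. NIPS; 2011. p. 639--647.
\bibitem{Pereira15} Pereira JV, Pirio L. An Invitation to Web Geometry. Springer; 2015.
\bibitem{Ritt27} Ritt JF. Meromorphic functions with addition or multiplication theorems. Trans Amer Math Soc. 1927;29:341--360.
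\bibitem{Johnson69} Johnson J. K\"ahler differentials and differential algebra. Ann of Math. 1969;89:92--98.
\bibitem{Ax71} Ax J. On Schanuel's conjectures. Ann of Math. 1971;93:252--268.
\bibitem{Rosenlicht76} Rosenlicht M. On Liouville's theory of elementary functions. Pacific J Math. 1976;65:485--492.
\bibitem{Arnold01} Arnold BC, Castillo E, Sarabia JM. Conditionally specified distributions: an introduction. Statist Sci. 2001;16:249--274.
\end{thebibliography}

\section*{Supplementary Materials}

We write $u_i=a_ix_i+b_i$, where $a_i=1/\sigma_i$ and $b_i=-m_i/\sigma_i$. We often fix a point $x^0$ and replace each smooth function by its formal Taylor series there. No convergence is needed. Let $L$ be the fraction field of $\R[[x-x^0]]$. An element is \textit{free of} $x_k$ if $\partial_k$ kills it. A model and a rival satisfy
\begin{equation}\label{eq_id}
\prod_if_i(u_i)\,\det Du=c\prod_i\wt f_i(\wt u_i)\,\det D\wt u
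\end{equation}
in $L$, for a constant $c\ne0$.

\subsection*{Proofs for Two Variables}

Let $s=x-x_0$ and $t=y-y_0$. Let $\mathcal R\subset L$ be the field generated by $\R((s))$ and $\R((t))$. Its elements are ratios of finite sums $\sum_r\alpha_r(s)p_r(t)$ of products of power series. It is closed under both partial derivatives. Comparing coefficients shows that $\R$-linearly independent series in one variable remain independent over the series in the other.

\begin{lemma}\label{lem_rat}
Let $w=a(x)y+b(x)$. Assume that $a$, $\partial_xw$ and $a'b''-a''b'$ are non-zero at $(x_0,y_0)$. Then every element of $\mathcal R$ killed by $V=(\partial_yw)\partial_x-(\partial_xw)\partial_y$ is a rational function of $w$.
\end{lemma}

\begin{proof}
After an affine change of $w$ and a formal change of the coordinate $s$, we may assume
\[
w=A(s)t+s,\qquad A(s)=1+c_1s+c_2s^2+\cdots,\qquad c_2\neq0.
\]
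In the coordinates $(s,w)$, the field $V$ is a non-zero multiple of $\partial_s$. The given element is therefore $h(w)$ for a Laurent series $h$. Multiplying by a power of $w$, we may take $h(w)=\sum_{n\geq0}h_nw^n$. Let $H=\R(t,h(t),h'(t),\dots)$, and let $\mathcal R_H\subseteq\mathcal R$ be the field generated by $\R((s))$ and $H$.

\textit{Step 1: $h(w)\in\mathcal R_H$.} Since $h(w)\in\mathcal R$, we can write
\begin{equation}\label{eq_sep}
h(w)\sum_r\gamma_r(s)q_r(t)=\sum_r\alpha_r(s)p_r(t),
\end{equation}
where each of the families $(\gamma_r)$ and $(\alpha_r)$ is linearly independent and $q\ne0$. The coefficients of the powers of $s$ in $h(w)$ belong to $H$. Thus \eqref{eq_sep} is a homogeneous linear system over $H$ in the finitely many unknowns $(q_r,p_r)$. It has a non-zero solution over $\R((t))$, hence also over $H$. For the latter solution $\sum_r\gamma_rq_r\neq0$, since otherwise $q=0$ and then $p=0$. So $h(w)\in\mathcal R_H$. Differentiating in $t$ gives $h^{(j)}(w)\in\mathcal R_H$ for every $j$.

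\textit{Step 2: producing a dilation.} By Step 1, the automorphism of $L$ that fixes $s$ and sends $t$ to $A(s)t+s$ maps $\mathcal R_H$ into itself. Put $\bar s=-s/A(s)$. The change of coordinate $s\mapsto\bar s$ maps $\mathcal R_H$ onto itself. By conjugation, the automorphism that fixes $s$ and sends $t$ to $A(\bar s)t+\bar s$ also maps $\mathcal R_H$ into itself. Applying it to $h(w)$ gives
\[
h(\lambda t)\in\mathcal R,\qquad\lambda=A(s)A(\bar s)=1+2c_2s^2+\cdots .
\]
The series $\lambda$ is not constant, so it is transcendental over $\R$.

\textit{Step 3: a recurrence.} Write \eqref{eq_sep} for $h(\lambda t)$, now with each of $(q_r)$ and $(p_r)$ linearly independent. The coefficients of the powers of $t$ form a homogeneous linear system over $\R[\lambda]$ in the unknowns $(\gamma_r,\alpha_r)$. It therefore has a non-zero solution in $\R[\lambda]$, and this solution has $\gamma\ne0$. Hence there are series $\rho_0(t),\dots,\rho_N(t)$, not all zero, such that $h(\lambda t)\sum_j\rho_j(t)\lambda^j$ has bounded degree in $\lambda$. Here we may treat $\lambda$ as an indeterminate. For all large $n$, the coefficient of $\lambda^n$ gives
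\[
\sum_j\rho_j(t)\,t^{-j}\,h_{n-j}=0.
\]
Choose a power of $t$ that occurs in some $\rho_j(t)t^{-j}$. Its coefficient is a non-trivial linear recurrence for $(h_n)$ with constant coefficients. Therefore $h$ is rational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_two}]
Let $w=u_2=a(x)y+b(x)$. Note that $a'b''-a''b'=\pm\kappa/\sigma^3$. Let $J$ be an open interval on which $\kappa\ne0$.

\textit{Step 1: at every point of $J\times\R$, $\nabla w$ is parallel to $\nabla\wt u_1$ or to $\nabla\wt u_2$.} Suppose not. Then there is an open subset on which it is parallel to neither. Since $(a',b')\neq0$ on $J$, we can shrink this set so that $\partial_xw\ne0$ on it. Expand at any of its points. All four residuals and both Jacobians lie in $\mathcal R$. Taking logarithms of absolute values in \eqref{eq_id} shows that both partial derivatives of
\[
\sum_{l=1}^rF_l(w_l)
\]
lie in $\mathcal R$, where the $w_l$ are the residuals, $w_1=w$ and $F_1'=\varphi$. If $\nabla u_1$ and some $\nabla\wt u_j$ are parallel over $L$, then $\wt u_j$ is a series in $u_1$, and we merge their two terms. We thus have $r\le4$ terms with pairwise non-parallel gradients.

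Let $W_n$ be the $\mathcal R$-span of $1$ and all $F_l^{(j)}(w_l)$ with $1\le j\le n$. The partial derivatives of order $n\geq1$ give
\[
\sum_l(\partial_xw_l)^j(\partial_yw_l)^{n-j}F_l^{(n)}(w_l)\in W_{n-1},\qquad j=0,\dots,n.
\]
This Vandermonde system has rank $\min(n+1,r)$. So $\dim W_n/W_{n-1}\le\max(3-n,0)$, and $\dim W_n\le1+2+1=4$ for all $n$.

It follows that $1,\varphi(w),\varphi'(w),\varphi''(w),\varphi'''(w)$ are linearly dependent over $\mathcal R$. Take the first member of this list that is a combination of its predecessors. The vector field $V$ of Lemma \ref{lem_rat} kills every member and preserves $\mathcal R$. The predecessors are independent, so $V$ kills the coefficients of the combination. By Lemma \ref{lem_rat}, these coefficients are rational functions of $w$. The Taylor series of $\varphi$ at $w(x_0,y_0)$ therefore satisfies an equation of the form \eqref{eq_DE}.

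The values $w(x_0,y_0)$ cover an interval. At each point $e$ of that interval, for some $N$, the Wronskian of the functions $e^k$ and $e^k\varphi^{(j)}(e)$, with $0\le k\le N$ and $0\le j\le3$, vanishes. By Baire's theorem, one of these Wronskians vanishes on a subinterval. Smooth functions whose Wronskian vanishes on an interval are linearly dependent on a smaller interval. The relation must involve $\varphi$ or a derivative of it, since the monomials are independent. This is \eqref{eq_DE}, a contradiction.

\textit{Step 2: the first claim.} The two alternatives in Step 1 define relatively closed sets. They are disjoint because $\det D\wt u\neq0$, so one of them is the whole strip. Since $a'\not\equiv0$ on $J$, the function $\partial_xw=a'y+b'$ vanishes somewhere in the strip, whereas $\partial_x\wt u_1>0$ everywhere. Hence $\nabla w$ is parallel to $\nabla\wt u_2$ throughout.

Write $\wt u_2=A(x)u_2+B(x)$ with $A>0$. Parallel gradients mean $A'u_2+B'=0$, so $A$ and $B$ are constant on $J$. In particular $\wt u_2$ depends on $x$.

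\textit{Step 3: the second claim.} If $\kappa\neq0$ on a dense set, then $A$ and $B$ are constant on $\R$. Write $\wt u_1=\psi(u_1,u_2)$. Because $\wt u\circ u^{-1}$ is a diffeomorphism, each $\psi(\cdot,e)$ is a diffeomorphism of $\R$, and its orientation does not depend on $e$. The error $\wt E_1$ is independent of $\wt E_2$, and hence of $E_2$. So $\psi(\cdot,e)$ carries $f_1$ to $\wt f_1$ for almost every $e$. Only one monotone map with a given orientation does this. By continuity, $\wt u_1=\psi(u_1)$. Both $u_1$ and $\wt u_1$ are increasing affine functions of $x$, so $\psi$ is increasing and affine.
\end{proof}

\subsection*{Proofs for the Full Graph}

The plan is to vary the mechanisms with one maximal parent set while holding everything else fixed. We match those mechanisms between the two models, delete their incoming edges and repeat.

In this subsection, the coefficients of our series may lie in any field of characteristic zero. A \textit{formal model} consists of:
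\begin{itemize}
\item a graph, in which superfluous parents are allowed;
\item series $a_i,b_i$ that are free of the non-parents of $i$, with $a_i(x^0)\neq0$;
\item one-variable series $f_i$, centered at $u_i(x^0)$, with non-zero constant terms.
\end{itemize}
We call $a_i$ and $b_i$ its mechanisms. It is \textit{generic on} $\mathcal A$ if two conditions hold. First, $\varphi_i\varphi_i''\ne2(\varphi_i')^2$ for $i\in\mathcal A$. Second, for each $S\neq\emptyset$, the series $\partial^\alpha a_i,\partial^\alpha b_i$ are algebraically independent over $\Q$, where $i\in\mathcal A$, $\Pa(i)=S$ and $\alpha\in\mathbb N^S$. Multi-indices include $\alpha=0$.

Let $K_S\subseteq L$ be the field of elements that are free of every $x_l$ with $l\notin S$.

\begin{lemma}\label{lem_delta}
For each $S\ne\emptyset$, there are a module $M$ over the ring $\mathcal D$ of linear differential operators with coefficients in $L$, and a derivation $\delta_S:L\to M$ commuting with all $\partial_k$, with the following properties.
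\begin{enumerate}[label=(\alph*)]
\item $\delta_S$ kills the coordinates, and it kills every element that is free of some $x_k$ with $k\in S$.
\item $\delta_SH(w)=H'(w)\delta_Sw$ for every series $w$ and every one-variable series $H$ centered at $w(x^0)$, except possibly when $|S|=1$ and $w\in K_S$.
\item If $h_\mu\in K_S$ and the $\partial^\alpha h_\mu$, $\alpha\in\mathbb N^S$, are algebraically independent over $\Q$, then the $\partial^\alpha\delta_Sh_\mu$ are linearly independent over $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dd:L\to\Omega$ be the universal derivation over $\Q$. We use two standard facts \cite{Rosenlicht76}. Elements of $L$ are algebraically independent over $\Q$ exactly when their differentials are linearly independent over $L$. Also, $\partial_k(g\,\dd h)=(\partial_kg)\dd h+g\,\dd(\partial_kh)$ is well defined. These operators commute, so $\Omega$ is a $\mathcal D$-module.

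Call a vector field $V=\sum_kV^k\partial_k\in\mathcal D$ \textit{admissible} if $V^k\ne0$ for some $k\in S$. Let $\Omega_S$ be the submodule generated by all elements that are killed by some admissible field. Set $M=\Omega/\Omega_S$, and let $\delta_Sh$ be the class of $\dd h$.

(a) In both cases $\partial_k\dd h=0$ for some $k\in S$.

(b) Put $\eta=\dd H(w)-H'(w)\dd w$. Then $\partial_k\eta=(\partial_kw)\big(\dd H'(w)-H''(w)\dd w\big)$, so $Vw=0$ implies $V\eta=0$. If $\partial_kw=0$ for some $k\in S$, take $V=\partial_k$. Otherwise, outside the exceptional case, there are $k\in S$ and $l\ne k$ with $\partial_lw\ne0$. Take $V=(\partial_lw)\partial_k-(\partial_kw)\partial_l$.

(c) We first show that each element of $\Omega_S$ is killed by an operator whose principal symbol is a product of symbols of admissible fields. Suppose $V\tau=0$. The space $\{Q\tau:\operatorname{ord}Q\le r\}$ has finite dimension over $L$. It is stable under $V$, because $VQ\tau=[V,Q]\tau$ and $\operatorname{ord}[V,Q]\le r$. So each element of $\mathcal D\tau$ is killed by a monic polynomial in $V$. For a sum $\omega_1+\dots+\omega_n$ with $\omega_j\in\mathcal D\tau_j$, first kill $\omega_1$, then kill the image of $\omega_2$, and continue. The composite operator has the required symbol.

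Now suppose $\sum_\mu Q_\mu\dd h_\mu\in\Omega_S$, where the $Q_\mu$ involve only the $\partial_k$ with $k\in S$ and are not all zero. Let $P$ kill this element as above. Write $PQ_\mu$ with its coefficients on the left, and let $R_\mu$ be the result of deleting all terms that contain some $\partial_l$ with $l\notin S$. The deleted terms kill $\dd h_\mu$, so $\sum_\mu R_\mu\dd h_\mu=0$. The symbol of $P$ remains non-zero when its variables outside $S$ are set to zero. Hence $R_\mu\ne0$ whenever $Q_\mu\ne0$. This contradicts the independence of the $\dd(\partial^\alpha h_\mu)$.
\end{proof}

When $S$ is fixed, write $\delta=\delta_S$ and $K=K_S$. Let $M_0\subseteq M$ consist of the elements killed by all $\partial_l$ with $l\notin S$. Then $\delta K\subseteq M_0$. Elements of $M_0$ that are independent over $K$ are independent over $L$: normalize a shortest $L$-linear relation and apply the $\partial_l$. This gives two rules.
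\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item An $L$-linear relation among elements of $M_0$ remains true when a $K$-linear map $L\to K$ is applied to its coefficients.
\item If an $L$-linear combination of independent elements of $M_0$ lies in $M_0$, then its coefficients lie in $K$.
\end{enumerate}

The next lemma separates the Jacobian from the error densities. Define the field
\[
\Phi=\bigcap_{T\not\subseteq S}\ker\delta_T.
\]
By Lemma \ref{lem_delta}, it contains $K$ and the coordinates. It also contains $H(w)$ whenever the series $w\in\Phi$ depends on at least two variables.

\begin{lemma}\label{lem_loop}
Let a formal model be generic on the vertices that lie on cycles. Then $\det Du\neq0$. Fix $S\ne\emptyset$, let $I=\{i:\Pa(i)=S\}$, and put $Z_i^k=\big((Du)^{-1}\big)_{ki}$.
\begin{enumerate}[label=(\alph*)]
\item If a $\Phi$-linear combination of the $Z_i^k$, with $i\in I$ and $k\in S$, lies in $\Phi$, then it is zero.
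\item The linear forms $z_i=\sum_{k\in S}Z_i^k\xi_k$, for those $i\in I$ that lie on cycles, are linearly independent over the polynomial ring $\Phi[\xi]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the mechanisms of those cycle vertices whose parent sets are not contained in $S$, together with all their derivatives in parent variables. We claim that these are algebraically independent over $\Phi$. Take a non-zero polynomial relation of least degree, and let $T$ be maximal among the parent sets occurring in it. The derivation $\delta_T$ kills the coefficients and the variables that belong to other parent sets. By Lemma \ref{lem_delta}(c), each partial derivative of the polynomial in a variable belonging to $T$ is again a relation. One of these is non-zero and has lower degree, a contradiction.

Let $J$ be the matrix indexed by the cycle vertices that agrees with $Du$ within each strong component and is zero elsewhere. Its non-zero entries are the $a_c$ and the $x_c\partial_ka_c+\partial_kb_c$ for edges $k\to c$ within components. The argument above also applies with $S=\emptyset$, and it shows that these entries are algebraically independent over $\Q$. So $J$ is invertible, and it remains invertible after any edges are deleted. The $(k,i)$ entry of the inverse is non-zero exactly when a directed path leads from $i$ to $k$, as its expansion in walks shows.

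The matrix $Du$ is block triangular with respect to the strong components, so $\det Du\ne0$. For $i\in I$ and $k\in S$, we have $Z_i^k=(J^{-1})_{ki}$ if $i$ and $k$ share a component, and $Z_i^k=0$ otherwise.

By the claim, we may view the entries of $J$ as polynomials over $\Phi$. For $U\subseteq I$, let $\varepsilon_U$ set the indeterminates $\partial_ia_c,\partial_ib_c$ with $i\in U\cap\Pa(c)$ to zero. They are indeterminates because $i\notin S$. This substitution deletes the edges leaving $U$. It keeps $\det J$ non-zero, so it can be applied to every $Z_i^k$. It sends $Z_i^k$ to zero when $i\in U$ and $k\in S$. Taking $U=I$ proves (a).

For (b), take $U=I\setminus\{i\}$. Follow a cycle from $i$ until it first meets $S$. No vertex after $i$ on this path belongs to $I$, since its predecessor is outside $S$. The path therefore survives, and $\varepsilon_Uz_i\neq0$. All the other $z_j$ are sent to zero, which proves (b).
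\end{proof}

\begin{lemma}\label{lem_match}
Assume $\varphi_i\varphi_i''\ne2(\varphi_i')^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha,\beta$ are free of $x_i$ and $\partial_i[(\alpha x_i+\beta)\varphi_i(u_i)]=0$, then $\alpha=\beta=0$.
\item If $a_i\varphi_i(u_i)=\wt a_i\wt\varphi_i(\wt u_i)$, then $\wt u_i=Au_i+B$ with constants $A,B$, and $f_i(u_i)/\wt f_i(\wt u_i)$ is constant.
\end{enumerate}
\end{lemma}
\noindent We call $i$ \textit{matched} when the conclusion of (b) holds.

\begin{proof}
We drop the subscript $i$ from the functions.

(a) Put $\ell=\alpha x_i+\beta$. The hypothesis and its derivative read $\alpha\varphi+\ell a\varphi'=0$ and $2\alpha a\varphi'+\ell a^2\varphi''=0$. The determinant of this system is $a^2(\varphi\varphi''-2(\varphi')^2)\ne0$. Thus $\alpha=\ell=0$.

(b) Write $\wt u=Au+B$, where $A=\wt a/a$ and $B$ are free of $x_i$. Then $\varphi(u)/A=\wt\varphi(\wt u)$. For $k\ne i$, the field $V=\partial_k-(\partial_k\wt u/\wt a)\partial_i$ kills $\wt u$. Hence $A\,Vu=-(u\partial_kA+\partial_kB)$ and $V(\varphi(u)/A)=0$. Together these give
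\[
(u\partial_kA+\partial_kB)\varphi'(u)+(\partial_kA)\varphi(u)=0,
\]
that is, $\partial_i[(u\partial_kA+\partial_kB)\varphi(u)]=0$. By (a), $\partial_kA=\partial_kB=0$. The logarithmic derivatives of $f(u)/\wt f(\wt u)$ are now $(\varphi(u)-A\wt\varphi(\wt u))\partial_ku=0$.
\end{proof}

The main step places no genericity condition on the second model.

\begin{lemma}\label{lem_key}
Let two formal models satisfy \eqref{eq_id}. Let $S\neq\emptyset$ be strictly contained in no parent set of either model. Let $I$ and $\wt I$ be their sets of vertices with parent set $S$. Assume that the first model is generic on the union of $I$ and its cycle vertices.
\begin{enumerate}[label=(\alph*)]
\item We have $|\wt I|\ge|I|$.
\item If $|\wt I|=|I|\geq1$ and every vertex of $I$ lies on a cycle of the first model, then $\wt I=I$ and every $i\in I$ is matched.
\item In case (b), an identity \eqref{eq_id} still holds after every $i\in I$ is replaced, in both models, by a root with residual $x_i$ and a standard Gaussian error.
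\end{enumerate}
\end{lemma}

\begin{proof}
Both determinants are non-zero by Lemma \ref{lem_loop} and \eqref{eq_id}. We abbreviate $\varphi_i(u_i)$ to $\varphi_i$ and $\wt\varphi_j(\wt u_j)$ to $\wt\varphi_j$. Let $\theta=(a_i,b_i)_{i\in I}$ and $\wt\theta=(\wt a_j,\wt b_j)_{j\in\wt I}$.

\textit{Step 1: the linearized identity.} Apply $h\mapsto\delta h/h$ to \eqref{eq_id}. The mechanisms outside $\theta$ and $\wt\theta$ are killed by $\delta$. The density factors of their vertices are either killed as well or lie in $K$, by Lemma \ref{lem_delta}(b). For $i\in I$, we have $\delta u_i=x_i\delta a_i+\delta b_i$. Jacobi's formula gives
\[
\frac{\delta\det Du}{\det Du}=\sum_{i\in I}\Big(Z_i^i\,\delta a_i+\sum_{k\in S}Z_i^k\,\partial_k\delta u_i\Big).
\]
We also have $a_iZ_i^i+\sum_{k\in S}Z_i^k\partial_ku_i=1$ and $\delta a_i/a_i\in M_0$. Therefore
\begin{equation}\label{eq_lin}
N+\Gamma-\wt\Gamma\in M_0,
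\end{equation}
where
\[
N=\sum_{i\in I}\varphi_i\,\delta u_i-\sum_{j\in\wt I}\wt\varphi_j\,\delta\wt u_j,\qquad
\Gamma=\sum_{i\in I}\sum_{k\in S}Z_i^k\Big(\partial_k\delta u_i-\frac{\partial_ku_i}{a_i}\delta a_i\Big),
\]
and $\wt\Gamma$ is the analogue of $\Gamma$ for the second model.

Let $\mathcal Z$ be the $K$-span of the $Z_i^k$ and $x_iZ_i^k$, for $i\in I$ and $k\in S$. Then $\Gamma$ is a combination of elements of $M_0$ with coefficients in $\mathcal Z$. Lemma \ref{lem_loop}(a) gives $\mathcal Z\cap\Phi=0$.

\textit{Step 2: counting.} The elements $1$, $\varphi_i$ and $x_i\varphi_i$, for $i\in I$, lie in $\Phi$. They are independent over $K$, as one sees by applying $\partial_i$ to a relation and using Lemma \ref{lem_match}(a). So for each $\varphi_i$ or $x_i\varphi_i$ there is a $K$-linear map $L\to K$ that sends it to $1$, kills the other listed elements, and kills $\mathcal Z$. Apply these maps to \eqref{eq_lin} using (R1). We obtain
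\begin{equation}\label{eq_Lambda}
\delta\theta=\Lambda\,\delta\wt\theta,
\end{equation}
where $\Lambda$ is a matrix of operators of order at most one in the $\partial_k$, $k\in S$, with coefficients in $K$.

Let $\nu(n)=\binom{n+|S|}{|S|}$. The $\partial^\alpha\delta\theta$ with $\alpha\in\mathbb N^S$ are independent by Lemma \ref{lem_delta}(c). Differentiating \eqref{eq_Lambda} up to order $n$ therefore gives $2|I|\nu(n)\le2|\wt I|\nu(n+1)$. Letting $n\to\infty$ proves (a).

Assume the hypotheses of (b) from now on. Then the $\partial^\alpha\delta\wt\theta$ are independent too. Indeed, a $K$-linear relation of order $r$ would give, by differentiation, $\nu(n+1-r)$ independent relations of order at most $n+1$. This would force $2|I|\nu(n)\le2|I|\nu(n+1)-\nu(n+1-r)$, which fails for large $n$.

Below, \textit{coefficient} refers to the independent family $\partial^\alpha\delta\wt\theta$. By (R2), every coefficient of $N+\Gamma-\wt\Gamma$ lies in $K$. Also $\delta\wt a_j\neq0$ for $j\in\wt I$. So $\wt u_j$ depends on at least two variables, and $\wt\varphi_j\in\Phi$.

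\textit{Step 3: $\Lambda$ has order zero.} Fix a column of $\Lambda$. Let $\alpha_i(\xi)$ and $\beta_i(\xi)$ be the first order symbols of its entries in the rows of $a_i$ and $b_i$. Second order terms occur only in $\Gamma$, so their coefficients lie in $\mathcal Z\cap K=0$. This says that
\[
\sum_{i\in I}z_i(\xi)\big(x_i\alpha_i(\xi)+\beta_i(\xi)\big)=0.
\]
Lemma \ref{lem_loop}(b) gives $x_i\alpha_i+\beta_i=0$. Since $x_i\notin K$, we get $\alpha_i=\beta_i=0$.

\textit{Step 4: the vertices agree.} The coefficients of $\partial_k\delta\wt a_j$ and $\partial_k\delta\wt b_j$ in \eqref{eq_lin} now show that $x_j\wt Z_j^k$ and $\wt Z_j^k$ lie in $\mathcal Z+K$. So all coefficients of $\Gamma$ and $\wt\Gamma$ lie in $\mathcal Z+K$. Those of $N$ then lie in $\Phi\cap(\mathcal Z+K)=K$, and hence $N\in M_0$.

For $i\in I$, the equation $\partial_iN=0$ reads
\[
\partial_i(x_i\varphi_i)\,\delta a_i+(\partial_i\varphi_i)\,\delta b_i=\partial_i(x_i\wt\varphi_i)\,\delta\wt a_i+(\partial_i\wt\varphi_i)\,\delta\wt b_i,
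\]
with zero on the right if $i\notin\wt I$. The two scalars on the left are independent over $K$ by Lemma \ref{lem_match}(a). By (R1), $i\in\wt I$ and
\[
\delta a_i=\lambda_{11}\delta\wt a_i+\lambda_{12}\delta\wt b_i,\qquad
\delta b_i=\lambda_{21}\delta\wt a_i+\lambda_{22}\delta\wt b_i
\]
with all four scalars in $K$. In particular $\wt I=I$.

\textit{Step 5: the vertices match.} Fix $i\in I$. Since $z_i\ne0$, we can choose $k\in S$ with $Z=Z_i^k\neq0$. Put $\wt Z=\wt Z_i^k$. The coefficients of $\partial_k\delta\wt a_i$ and $\partial_k\delta\wt b_i$ give
\begin{equation}\label{eq_Z}
Z(\lambda_{11}x_i+\lambda_{21})-x_i\wt Z\in K,\qquad Z(\lambda_{12}x_i+\lambda_{22})-\wt Z\in K.
\end{equation}
Subtracting $x_i$ times the second expression from the first yields
\[
Z\big(\lambda_{21}+(\lambda_{11}-\lambda_{22})x_i-\lambda_{12}x_i^2\big)\in\Phi.
\]
This element is zero by Lemma \ref{lem_loop}(a). As $x_i$ is transcendental over $K$, we conclude that $\delta u_i=\lambda\,\delta\wt u_i$ with $\lambda=\lambda_{11}=\lambda_{22}\ne0$.

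The coefficients of $\delta\wt b_i$ and $\delta\wt a_i$ in $N$ are $\lambda\varphi_i-\wt\varphi_i$ and $x_i(\lambda\varphi_i-\wt\varphi_i)$. Both lie in $K$, so $\wt\varphi_i=\lambda\varphi_i$. Applying $\partial_i$ gives $\wt a_i\wt\varphi_i'=\lambda a_i\varphi_i'$. Applying $\delta$ to $\wt\varphi_i=\lambda\varphi_i$ then gives
\[
\lambda\varphi_i'\,\big(a_i/\wt a_i-\lambda\big)\,\delta\wt u_i=\varphi_i\,\delta\lambda.
\]
Genericity implies $\varphi_i'\neq0$ and $\varphi_i\ne0$. If $\lambda\neq a_i/\wt a_i$, then $h\,\delta\wt u_i=\delta\lambda\in M_0$ for some non-zero $h\in L$. By (R2), both $h$ and $hx_i$ lie in $K$, which is impossible. Hence $\lambda=a_i/\wt a_i$, and $a_i\varphi_i=\wt a_i\wt\varphi_i$. Lemma \ref{lem_match}(b) completes the proof of (b).

\textit{Step 6: deleting the incoming edges.} We first check that $\delta$ kills $f_l(u_l)$ and $\wt f_l(\wt u_l)$ for all $l\notin I$. This could fail only if $S=\{k\}$ and $u_k$ or $\wt u_k$ depended on $x_k$ alone. That would force $Z=0$ or $\wt Z=0$, respectively. But $Z\notin K$, since $Z$ is a non-zero element of $\mathcal Z$, and $\lambda Z-\wt Z\in K$ by \eqref{eq_Z}. So neither vanishes.

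Cancel the matched density factors in \eqref{eq_id}. For each $i\in I$, divide row $i$ of $Du$ by $a_i$ and row $i$ of $D\wt u$ by $\wt a_i$. These operations change only the constant $c$. The two rows become equal, with entry $1$ in column $i$ and entries $n_{ik}=\partial_ku_i/a_i$ in the columns $k\in S$. The result is a polynomial relation among the $n_{ik}$ with coefficients in the field $\ker\delta$.

The $\delta n_{ik}$ are independent over $L$, since each contains its own term $\partial_k\delta b_i$. Hence the $n_{ik}$ are algebraically independent over $\ker\delta$: applying $\delta$ to a relation of least degree would produce one of lower degree. We may therefore set all $n_{ik}$ to zero. Multiplying both sides by the standard Gaussian density of each $x_i$, $i\in I$, scaled to have constant term one, proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_full}]
Case (a) is a special case of (c). In case (b), we regard the rival as having the graph $\G$, possibly with superfluous parents.

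\textit{Step 1: formal models.} Suppose two formal models satisfy \eqref{eq_id} and the hypotheses of case (b) or (c). We show that all vertices are matched, by induction on the number of vertices plus the number of edges of $\G$. There is nothing to prove when $p=0$. Let $C$ be a terminal strong component of $\wt\G$.

Suppose first that $C=\{j\}$. Then $j$ is also a sink of $\G$. Otherwise, choose $S$ maximal among the parent sets of $\G$ that contain $j$. No parent set of $\wt\G$ contains $j$, so $\wt I=\emptyset\ne I$, which contradicts Lemma \ref{lem_key}(a). Both determinants are thus free of $x_j$. The logarithmic derivative of \eqref{eq_id} in $x_j$ is $a_j\varphi_j(u_j)=\wt a_j\wt\varphi_j(\wt u_j)$, so $j$ is matched by Lemma \ref{lem_match}(b). Cancelling $a_jf_j(u_j)$ against $\wt a_j\wt f_j(\wt u_j)$ leaves \eqref{eq_id} for the other $p-1$ variables.

Suppose next that $|C|>1$. Choose $S$ maximal among the parent sets of either model that meet $C$. Since $C$ is terminal, $\wt I\subseteq C$, so every vertex of $\wt I$ lies on a cycle of $\wt\G$. In case (b) we have $I=\wt I$, and Lemma \ref{lem_key}(b) applies with the true model first. In case (c), Lemma \ref{lem_key}(a) applies in both orders and gives $|I|=|\wt I|\geq1$. Lemma \ref{lem_key}(b) then applies with the rival first. Either way, the vertices of $I$ are matched, and Lemma \ref{lem_key}(c) removes at least one edge of $\G$.

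Neither reduction creates cycles or changes the other equations, and Gaussian roots are generic. The hypotheses are therefore preserved, which completes the induction.

\textit{Step 2: smooth models.} Definition \ref{def_generic} involves countably many continuous functions on $\R^p$, each with a nowhere dense zero set. For condition (i), this uses the fact that the residuals are open maps. By Baire's theorem, none of these functions vanishes at a dense set of points $x^0$. At such a point, the relevant derivative values are algebraically independent over $\Q$, and hence so are their Taylor series. This passes from $(m_i,\sigma_i)$ to $(a_i,b_i)$, because their derivatives up to any order are equal in number and generate the same field.

Step 1 now shows that the smooth functions $A_i=\wt a_i/a_i$ and $B_i=\wt b_i-A_ib_i$ have zero gradient on a dense set. They are therefore constant on $\R^p$.

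\textit{Step 3: finitely many polynomials.} Fix the two graphs and the case. Extend the first order language of fields by constant symbols for $c$, $x^0$ and all Taylor coefficients. Consider the set of sentences stating that:
\begin{itemize}
\item the structure is a field of characteristic zero, and the constants define two formal models;
\item $c\neq0$, and \eqref{eq_id} holds coefficient by coefficient;
\item each of the functions in Step 2 is non-zero at $x^0$.
\end{itemize}
By Step 1, these sentences imply the single sentence that all $\nabla A_i$ and $\nabla B_i$ vanish at $x^0$. By the compactness theorem, finitely many of them already imply it. We collect the polynomials that occur over the finitely many pairs of graphs and cases. Step 2 then applies with this list alone.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_generic}]
Suppose an analytic score violates (i). Then $\varphi\varphi''=2(\varphi')^2$ everywhere, so $(1/\varphi)''=0$ wherever $\varphi\neq0$. Integrability rules out $\varphi\equiv0$. By analytic continuation, $(\alpha e+\beta)\varphi(e)=1$ on $\R$ for some constants $\alpha,\beta$. The density is then positive and monotone, and so it is not integrable.

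Next assume \eqref{eq_weak} and fix $e\in\R^p$. We have
\[
\max(1,|e_i|)\le1+|m_i+e_i\sigma_i|\le\sqrt2\,\sqrt{1+(m_i+e_i\sigma_i)^2}.
\]
In the coordinates $\operatorname{arsinh}x_k$, the Jacobian of $x\mapsto(m_i+e_i\sigma_i)_i$ therefore has absolute row sums at most $\sqrt2/2$. The map is a contraction. Its unique fixed point is $u^{-1}(e)$, which is smooth in $e$ by the implicit function theorem.

Finally, fix a rational point and an order $n$. The coefficients $\zeta_\alpha$ with $|\alpha|\le n$ enter the derivatives of order at most $n$ at that point through an invertible linear map. Conditionally on the remaining coefficients, these derivatives of all the perturbed mechanisms thus have a joint density. Any given non-zero polynomial in them is almost surely non-zero. There are countably many rational points, orders and integer polynomials, so (ii) holds almost surely.
\end{proof}

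\end{document}
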